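# Monte Carlo Optimistic Policy Iteration Has No Regret: Beyond Tabular Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo optimistic policy iteration (MC-O-PI) switches to a greedy policy after every episode. In a finite Markov decision process it converges when the actions of each state are updated uniformly. That guarantee rests on monotone policy improvement, which is lost under function approximation and in games. This paper proves a guarantee that survives both. We consider finite-horizon environments with arbitrary state spaces, partial observability and any number of players. The greedy step maximises the observed returns over an arbitrary finite policy class $\Pi$. If actions are sampled uniformly and no component of the policy is used to generate its own training data, the regret after $T$ episodes is $\tilde O\big(T^{3/4}(C\log|\Pi|)^{1/4}\big)$ for a given horizon and action set. Here $C$ is a coverability coefficient that the algorithm need not know. The bound requires no realisability, regularisation or added perturbation. It does not involve the number of states, and its exponent is optimal under our assumptions. In particular, greedy self-play converges on average to equilibrium in zero-sum games with imperfect information. The proof rests on a new inequality: an estimator that ignores the order of its data gains little from seeing each sample before predicting it.

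**Keywords:** reinforcement learning, optimistic policy iteration, function approximation, self-play, regret

## 1 Introduction

Optimistic policy iteration improves a policy before its evaluation is complete. The Monte Carlo version simulates one episode, adds the observed return to its records, and then acts greedily on those records. This makes the method easy to implement but hard to analyse, because one episode can change the policy and therefore all later data.

The known convergence guarantees are essentially tabular. Tsitsiklis (2002) proved convergence when all entries of the table are updated equally often. Oliviers and Vinnicombe (2026a) showed that uniformity over the actions of each state suffices, and that exploring starts alone do not (2026b). They motivate their condition by large problems such as chess, and leave function approximation open. In that setting a greedy step need not improve the policy, and policies can oscillate forever (Bertsekas and Tsitsiklis, 1996).

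Existing remedies change the algorithm. Some take small mixture steps (Kakade and Langford, 2002), and some freeze one time step after another (Bagnell et al., 2003). Others replace the greedy step by a no-regret learner, for policy classes (Ross and Bagnell, 2014; Chang et al., 2015) or for games (Zinkevich et al., 2007; Lanctot et al., 2009). Greedy maximisation is the standard example of a rule that is *not* such a learner. It can be made into one by adding artificial data from a known dominating distribution (Haghtalab et al., 2022; Block et al., 2022). Without artificial data, the closest guarantee we know requires a well-specified regression problem (Block et al., 2024).

This paper proves that the unmodified greedy step has no regret. The policy is split into blocks, for instance one per time step. Each block is fitted to its own returns over an arbitrary class, as in classification-based policy iteration (Lagoudakis and Parr, 2003). With horizon $H$, $A$ actions and one block per step, Theorem 7 shows that

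$$T=\tilde O\big(H^2A^2\,C\log|\Pi|\,/\,\varepsilon^4\big)$$

episodes bring the average regret of every block below $\varepsilon$. States may be sampled by running the current policy, so their frequencies can change abruptly and need not be bounded below. The theorem yields equilibria in games with infinite state spaces (Corollary 8), and its exponent is sharp (Proposition 9). For linear and tabular value estimates, the same method gives global guarantees at the faster rate $T^{-1/2}$ (Propositions 10 and 11).

The proof does not track values or policies. Because a block's actions are drawn uniformly, each sample is exactly as likely under the policy it produces as under the policy that produced it. We combine this identity with the fact that a greedy fit does not know which of its samples came last.

Section 2 defines the algorithm, Section 3 proves the results, and Section 4 examines the assumptions. All maps are assumed measurable, logarithms are natural, and $\tilde O$ hides logarithmic factors.

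## 2 Preliminaries

### 2.1 Finite-horizon environments

An episode has $H$ steps. At step $h$ the environment is in a hidden state $z_h$. A player $i(h)$, fixed in advance, observes a *state* $s_h$ that is a function of $z_h$, and chooses one of $A$ actions $a_h$. The environment then draws $z_{h+1}$ and a nonnegative reward for each player from a law depending on $(h,z_h,a_h)$. The rewards of each player sum to at most one.

The state spaces are arbitrary, and we regard those of different steps as disjoint. A policy $\pi$ maps states to actions, and $J_i(\pi)$ is the expected total reward of player $i$.

With one player and $s_h=z_h$, the environment is a Markov decision process (MDP). Let $q_\pi$ denote its action values and $d_h^\phi$ the law of $s_h$ under a policy $\phi$. Replacing $\pi$ by $\phi$ one step at a time gives the performance difference identity (Kakade and Langford, 2002)

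$$J(\phi)-J(\pi)=\sum_{h=1}^H\mathbb E_{s\sim d_h^\phi}\big[q_\pi(s,\phi(s))-q_\pi(s,\pi(s))\big].\tag{1}$$

The model also contains partially observed problems, and games with simultaneous moves or private information. A two-player game is *zero-sum* if $J_1+J_2$ is constant.

### 2.2 Monte Carlo optimistic policy iteration with policy classes

#### 2.2.1 Blocks

The steps are partitioned into *blocks*, each owned by one player. The natural choices are one block per step and one block per player. Block $b$ has a finite class $\Pi_b$ of maps from the states of its steps to actions. For example, a neural network stored in $n$ bits defines a class of size at most $2^n$.

Let $\Pi=\prod_b\Pi_b$. We write $\pi^b$ for the component of $\pi$ in block $b$ and $\pi^{-b}$ for the other components. Let

$$N:=\sum_bA^{|b|}$$

count the pairs formed by a block and a sequence of actions for its steps. With one block per step, $N=HA$.

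#### 2.2.2 Sampling

Iteration $k=1,2,\dots$ starts from the policy $\pi=\pi_{k-1}$ and proceeds as follows.

1. Draw one of the $N$ pairs $(b,\mathbf a)$ uniformly.
2. Start an episode at the first step of $b$, in a hidden state drawn from a start distribution $\sigma_b^\pi$. Play $\mathbf a$ at the steps of $b$ and follow $\pi$ at the other steps.
3. Record the sample $x_k=(b,\mathbf s,\mathbf a,g)$. Here $\mathbf s$ lists the states seen at the steps of $b$, and $g$ is the return collected by the owner of $b$.
4. Refit block $b$ to obtain $\pi_k$.

Starts are *fixed* if $\sigma_b^\pi$ does not depend on $\pi$. They are *on-policy* if $\sigma_b^\pi$ is obtained by running $\pi$ from the beginning of the episode.

The sample may store, in place of the return, a $\{0,1\}$-valued coin whose mean is that return. We then say that returns are *rounded*. Rounding changes no expected return, and it is vacuous in games that end in a win or a loss.

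#### 2.2.3 Greedy policy

The score of $\phi\in\Pi_b$ on a sample $x=(b',\mathbf s,\mathbf a,g)$ is

$$f_b(\phi,x):=g\,\mathbf 1\{b'=b,\ \phi(\mathbf s)=\mathbf a\}.$$

Block $b$ is *greedy* if

$$\pi_k^b\in\arg\max_{\phi\in\Pi_b}\sum_{j\le k}f_b(\phi,x_j),\tag{2}$$

with ties broken by a fixed ordering of $\Pi_b$.

Suppose that $b$ is a single step and $\Pi_b$ contains all maps on a finite state space. Then (2) maximises in each state the running average of the action-value estimates $A\,g_j\mathbf 1\{a_j=a\}$. This is initial-visit MC-O-PI with uniform updates over the actions of each state. For a smaller class, (2) is the same greedy step restricted to the policies that can be stored.

**Assumption 1 (Standing assumptions).**

1. The start distribution $\sigma_b^\pi$ does not depend on $\pi^b$. It may depend on $\pi^{-b}$ in any way.
2. Every block is *order-blind*: its policy is a fixed function of the multiset of its own samples.

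Fixed starts and on-policy starts satisfy the first condition. Greedy blocks satisfy the second.

#### 2.2.4 Basic properties

Let $\mathbb P_\pi$ be the law of one sample under $\pi$, and $\mathbb E_\pi$ the corresponding expectation. Let $p_\pi$ be its density with respect to $\sum_{\pi'\in\Pi}\mathbb P_{\pi'}$, a measure that we denote by $dx$.

**Definition 2.** The *coverability* is $C:=\int\max_{\pi\in\Pi}p_\pi(x)\,dx$.

Thus $C$ is the smallest factor up to which one distribution dominates all the laws $\mathbb P_\pi$ (cf. Xie et al., 2023). It is often small when the state space is infinite:

- With one block per step, rounded returns and fixed starts, $C\le2$.
- With one block per step and rounded returns, $C\le2S$ if the initial state of each block is always drawn from a mixture of $S$ fixed laws. This covers observations emitted from $S$ latent states.
- With on-policy starts, $C\le A^H$ in every environment, by comparison with uniformly random play.

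Let $u_b(\phi,\pi)$ be the expected return to the owner of $b$ when the episode starts from $\sigma_b^\pi$, block $b$ follows $\phi$, and the other blocks follow $\pi$.

**Lemma 3.** *Under Assumption 1 the following hold.*

(a) *For $\phi\in\Pi_b$ and $\pi\in\Pi$, we have $\mathbb E_\pi f_b(\phi,x)=u_b(\phi,\pi)/N\le1/N$.*

(b) *The density of $(x_1,\dots,x_T)$ is $\prod_{k=1}^Tp_{\pi_k}(x_k)$.*

*Proof.* (a) Fix $\mathbf a$. On the event $\{\phi(\mathbf s)=\mathbf a\}$, an episode that plays $\mathbf a$ has the same law as an episode that follows $\phi$. Under $\phi$, these events partition the episodes as $\mathbf a$ varies. Each pair $(b,\mathbf a)$ has probability $1/N$, so summing over $\mathbf a$ proves the claim.

(b) By construction the density is $\prod_kp_{\pi_{k-1}}(x_k)$. A sample of block $b$ is generated without consulting $\pi^b$. We can therefore choose the densities so that $p_\pi(x)$ does not depend on $\pi^b$ when $x$ belongs to $b$. The policies $\pi_{k-1}$ and $\pi_k$ differ only in the block of $x_k$. Hence $p_{\pi_{k-1}}(x_k)=p_{\pi_k}(x_k)$. ∎

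## 3 Results

The *regret* of block $b$ compares its successive policies with the best fixed member of its class:

$$R_T^b:=\max_{\phi\in\Pi_b}\sum_{k=1}^T\big[u_b(\phi,\pi_k)-u_b(\pi_k^b,\pi_k)\big].$$

We first recall that a greedy block has no regret when each policy is scored on the last sample used to fit it. We then show that this last sample is nearly as fair a test as a fresh one.

### 3.1 Greedy policies outscore fixed policies on their last samples

The following is the be-the-leader lemma (Kalai and Vempala, 2005).

**Lemma 4.** *Let $f_1,f_2,\dots$ be real functions on a set, and let $y_k$ maximise $f_1+\dots+f_k$. Then $\sum_{k\le T}f_k(y_k)\ge\sum_{k\le T}f_k(y)$ for every $y$.*

*Proof.* By induction, $\sum_{k<T}f_k(y_k)\ge\sum_{k<T}f_k(y_T)$. Add $f_T(y_T)$ to both sides and use the maximality of $y_T$. ∎

For a greedy block and every $\phi\in\Pi_b$, it follows that

$$\sum_{k=1}^T\big[f_b(\phi,x_k)-f_b(\pi_k^b,x_k)\big]\le0.\tag{3}$$

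If $x_k$ were a fresh draw from $p_{\pi_k}$, Lemma 3(a) would turn (3) into a regret bound. The difficulty is that $\pi_k$ has already seen $x_k$.

### 3.2 MC-O-PI has no regret

#### 3.2.1 Why standard arguments do not apply

The lock-in argument of Oliviers and Vinnicombe (2026a) needs an ordering along which policies improve, and games have none. Uniform convergence controls the total score of each fixed policy, but not the diagonal terms in (3). Added random-walk noise stabilises greedy choices against data fixed in advance (Devroye et al., 2013), whereas here the other blocks react to those choices. Coverability alone does not suffice either, as Section 4.1 shows.

We use Lemma 3(b) instead. It writes the likelihood of a run as a product in which each density is selected *after* its argument has been seen. The next result bounds all products of this form.

#### 3.2.2 Upper bound on the gain from seeing each sample in advance

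Let $\mathcal D$ be a finite set of probability densities on a $\sigma$-finite measure space. Put

$$\nu:=\max_{\rho\in\mathcal D}\rho,\qquad C_{\mathcal D}:=\int\nu,\qquad L:=\log(2|\mathcal D|).$$

Suppose that each finite sequence $Z$ of points selects a density $\rho[Z]\in\mathcal D$, and define

$$I_T:=\int\prod_{k=1}^T\rho[x_1,\dots,x_k](x_k)\;dx_1\cdots dx_T .$$

A selector that ignores the last point gives $I_T=1$. A selector that maximises $\rho(x_k)$ gives $I_T=C_{\mathcal D}^T$. Ignoring the order of the points rules out this exponential growth.

**Proposition 5.**

(a) *If $\rho[Z]$ is invariant under permutations of $Z$, then*

$$I_T\le2\exp\Big(2\sqrt{C_{\mathcal D}\,L\,T\log(9T)}\Big).$$

(b) *If $\rho[Z]$ depends only on $\sum_{x\in Z}\tau(x)$, for a map $\tau$ with values in $\{-M,\dots,M\}^d$, then $I_T\le(2MT+1)^d$.*

*Proof of (b).* Let $\rho_y$ be the density selected when the sum equals $y$. Let $I_k(y)$ be the contribution to $I_k$ of the sequences with sum $y$. Then $I_0(y)\le1$ and

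$$I_k(y)=\int\rho_y(x)\,I_{k-1}(y-\tau(x))\,dx .$$

Hence $I_k(y)\le1$ by induction. At time $T$ there are at most $(2MT+1)^d$ possible sums. ∎

This count is useless when samples never repeat. For part (a), we replace it by a mixture of Poisson likelihoods, weighted so that it nearly dominates the same backward recursion.

*Proof of (a).* Points where $\nu=0$ contribute nothing, so assume $\nu>0$. Fix $r>0$ and put $\kappa:=r/C_{\mathcal D}$.

**A family of intensities.** For each finite word $w$ over the alphabet $\mathcal D$, define a positive function $\lambda_w$ by

$$\lambda_\varnothing:=\kappa\nu,\qquad\lambda_{w\rho}:=\lambda_w\exp(\kappa\rho/\lambda_w).$$

Since $\lambda_w\ge\kappa\nu$, the function $y:=\kappa\rho/\lambda_w$ takes values in $[0,1]$. On that interval $e^y-1\le y+y^2\le2y$. In particular,

$$\kappa\nu\le\lambda_w\le(2|w|+1)\kappa\nu.\tag{4}$$

Let $m_w:=\int\lambda_w$, and give the word $w$ the weight

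$$c_w:=\exp\Big(-L|w|-m_w+\kappa\int\nu\log\frac{\lambda_w}{\kappa\nu}\Big).$$

Using $\lambda_wy=\kappa\rho$ and $\rho\le\nu$, we obtain

$$\log\frac{c_{w\rho}}{c_w}=-L-\int\lambda_w(e^y-1)+\kappa\int\nu y\;\ge\;-L-\kappa+\kappa\int(\nu-\rho)y\;\ge\;-L-\kappa.\tag{5}$$

Jensen's inequality for the density $\nu/C_{\mathcal D}$ gives

$$c_w\le e^{-L|w|}\,e^{-m_w}(m_w/r)^r\le e^{-L|w|}.\tag{6}$$

By the choice of $L$, we have $\sum_we^{-L|w|}=2$.

**A backward inequality.** For $Z=(x_1,\dots,x_k)$ define

$$\Psi(Z):=\sum_wc_w\prod_{j=1}^k\lambda_w(x_j).$$

This sum is positive, and it is finite by (4) and (6). Let $Z_{-j}$ be $Z$ without its $j$th entry. We claim that, for every $\rho\in\mathcal D$,

$$\sum_{j=1}^k\rho(x_j)\,\Psi(Z_{-j})\le(1+L/\kappa)\,\Psi(Z).\tag{7}$$

Let $P(w):=c_w\prod_j\lambda_w(x_j)/\Psi(Z)$, which is a probability distribution on words. Let $Y_w:=\sum_j\rho(x_j)/\lambda_w(x_j)$. The left side of (7) equals $\Psi(Z)\sum_wP(w)Y_w$. By (5) and the definition of $\lambda_{w\rho}$,

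$$P(w\rho)\ge P(w)\exp(\kappa Y_w-\kappa-L).$$

Summing over $w$ and applying Jensen's inequality yields

$$1\ge\sum_wP(w\rho)\ge\exp\Big(\kappa\sum_wP(w)Y_w-\kappa-L\Big).$$

This proves (7).

**Summing over orderings.** Let $\Phi(Z)$ be the sum of the integrand of $I_k$ over all $k!$ permutations of $Z$, with $\Phi(\varnothing)=1$. The density selected at the last step is $\rho[Z]$ for every permutation. Grouping the permutations by their last entry therefore gives

$$\Phi(Z)=\sum_{j=1}^k\rho[Z](x_j)\,\Phi(Z_{-j}).$$

By (7) and induction, $\Phi(Z)\le(1+L/\kappa)^k\,\Psi(Z)/\Psi(\varnothing)$. Also $\Psi(\varnothing)\ge c_\varnothing=e^{-r}$. Consequently,

$$I_T=\frac1{T!}\int\Phi\le e^{TL/\kappa+r}\sum_wc_w\frac{m_w^T}{T!}.$$

The function $m\mapsto e^{-m}m^{T+r}$ is largest at $m=T+r$, and $T!\ge(T/e)^T$. Thus (6) gives

$$c_w\frac{m_w^T}{T!}\le e^{-L|w|}\,e^{-r}\Big(1+\frac rT\Big)^T\Big(1+\frac Tr\Big)^r\le e^{-L|w|}\Big(1+\frac Tr\Big)^r .$$

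It follows that

$$\log I_T\le\log2+\frac{C_{\mathcal D}LT}{r}+r\Big(1+\log\Big(1+\frac Tr\Big)\Big).$$

Choose $r=\sqrt{C_{\mathcal D}LT/\log(9T)}$. Since $C_{\mathcal D}L\ge\log2$ and $\log(9T)\le4T\log2$, we have $T/r\le2T$. Hence $1+\log(1+T/r)\le\log(9T)$, which proves (a). ∎

The proof borrows several classical ideas. Reading a process backwards to control its boundary crossings goes back to Lyons and Zheng (1988). Weighting candidates by description length follows Barron and Cover (1991), and mixing over combinations of densities is reminiscent of Cover (1991).

#### 3.2.3 The last sample behaves like a fresh one

Define

$$\Lambda_T:=7\sqrt{C\,T\log(2|\Pi|)\log(9T)}.$$

**Proposition 6.** *Let Assumption 1 hold. Let $F(\pi,x)\in[-1,1]$ satisfy $\mathbb E_\pi F(\pi,x)^2\le v$ for every $\pi\in\Pi$, and write $\bar F(\pi):=\mathbb E_\pi F(\pi,x)$. If $\delta\in(0,1)$ and $\Lambda_T+\log(1/\delta)\le K\le vT$, then with probability at least $1-\delta$,*

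$$\sum_{k=1}^T\bar F(\pi_k)\le\sum_{k=1}^TF(\pi_k,x_k)+2\sqrt{vKT}.$$

*If $\pi_k$ is a function of $\sum_{j\le k}\tau(x_j)$ with $\tau$ as in Proposition 5(b), then $\Lambda_T$ may be replaced by $d\log(2MT+1)$.*

*Proof.* Let $\theta:=\sqrt{K/(vT)}\in(0,1]$, and define the probability densities

$$\rho_\pi(x):=\frac{p_\pi(x)e^{-\theta F(\pi,x)}}{n_\pi},\qquad n_\pi:=\mathbb E_\pi e^{-\theta F(\pi,x)}.$$

Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$e^{-1}\le n_\pi\le\exp\big(-\theta\bar F(\pi)+\theta^2v\big).$$

In particular $\rho_\pi\le e^2p_\pi$, so the class $\mathcal D=\{\rho_\pi:\pi\in\Pi\}$ has $C_{\mathcal D}\le8C$. The selector $(x_1,\dots,x_k)\mapsto\rho_{\pi_k}$ is permutation invariant by Assumption 1. Lemma 3(b) and Proposition 5(a) give

$$\mathbb E\exp\Big(\theta\sum_{k=1}^T\big[\bar F(\pi_k)-F(\pi_k,x_k)\big]-\theta^2vT\Big)\le\mathbb E\prod_{k=1}^T\frac{e^{-\theta F(\pi_k,x_k)}}{n_{\pi_k}}=I_T\le e^{\Lambda_T}.$$

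By Markov's inequality, the exponent on the left exceeds $K$ with probability at most $\delta$. Otherwise the sum is at most $\theta vT+K/\theta=2\sqrt{vKT}$. For the last assertion, use Proposition 5(b) instead. ∎

#### 3.2.4 Regret bound and convergence to equilibrium

**Theorem 7.** *Let Assumption 1 hold, and fix $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every greedy block satisfies*

$$\frac{R_T^b}{T}\le\varepsilon_T:=\sqrt{\frac{8N}{T}\Big(7\sqrt{C\,T\log(2|\Pi|)\log(9T)}+\log\frac{H|\Pi|}{\delta}\Big)}.$$

*In particular, $\limsup_TR_T^b/T\le0$ almost surely.*

*Proof.* Fix a greedy block $b$ and $\phi\in\Pi_b$, and let $F(\pi,x):=f_b(\phi,x)-f_b(\pi^b,x)$. Both scores lie in $[0,1]$, so $F^2$ is at most their sum. Lemma 3(a) then gives

$$\bar F(\pi)=\frac{u_b(\phi,\pi)-u_b(\pi^b,\pi)}{N},\qquad\mathbb E_\pi F^2\le v:=\frac2N .$$

Let $K:=\Lambda_T+\log(H|\Pi|/\delta)$. If $K>vT$, then $\varepsilon_T>1$ and there is nothing to prove. Otherwise Proposition 6 and (3) show that

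$$\sum_{k=1}^T\big[u_b(\phi,\pi_k)-u_b(\pi_k^b,\pi_k)\big]\le2N\sqrt{vKT}=T\varepsilon_T$$

outside an event of probability $\delta/(H|\Pi|)$. There are at most $H|\Pi|$ pairs $(b,\phi)$, so a union bound proves the first claim. The second follows from the Borel–Cantelli lemma with $\delta=1/(2T^2)$. ∎

**Corollary 8.** *Suppose that all blocks are greedy. On the event of Theorem 7 the following hold.*

(a) *With on-policy starts, for every block $b$ with owner $i$ and every $\phi\in\Pi_b$,*

$$\frac1T\sum_{k=1}^T\big[J_i(\phi,\pi_k^{-b})-J_i(\pi_k)\big]\le\varepsilon_T .$$

*With one block per player, the uniform distribution on $\pi_1,\dots,\pi_T$ is therefore an $\varepsilon_T$-coarse correlated equilibrium of the game on $\Pi$.*

(b) *In a zero-sum game with on-policy starts and one block per player, let $\bar\pi^i$ be the uniform mixture of $\pi_1^i,\dots,\pi_T^i$. Then*

$$\max_{\phi\in\Pi_1}J_1(\phi,\bar\pi^2)-\min_{\psi\in\Pi_2}J_1(\bar\pi^1,\psi)\le2\varepsilon_T .$$

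(c) *In an MDP with one block per step and fixed starts $\sigma_h$, every $\phi\in\Pi$ satisfies*

$$J(\phi)-\frac1T\sum_{k=1}^TJ(\pi_k)\le H\varepsilon_T+\sum_{h=1}^H\|d_h^\phi-\sigma_h\|_1 .$$

*Proof.* With on-policy starts, the rewards earned before the first step of $b$ do not depend on block $b$. Hence $u_b(\phi,\pi)-u_b(\pi^b,\pi)=J_i(\phi,\pi^{-b})-J_i(\pi)$, which proves (a). Adding the inequalities of the two players proves (b). For (c), the integrand in (1) lies in $[-1,1]$. Replacing $d_h^\phi$ by $\sigma_h$ therefore costs at most $\|d_h^\phi-\sigma_h\|_1$, and turns the $h$th term into $u_h(\phi^h,\pi)-u_h(\pi^h,\pi)$. ∎

Guarantees of types (a) and (c) were obtained by Chang et al. (2015) and Ross and Bagnell (2014), respectively, under the assumption of a no-regret classifier. Here they hold for plain maximisation of the observed returns.

#### 3.2.5 The exponent is sharp

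**Proposition 9.** *There is a constant $c>0$ such that, for every sufficiently large $T$, some instance of Assumption 1 with $N=6$, $C\le2$ and $|\Pi|\le4(T+1)$ has a greedy block with*

$$\mathbb E\,R_T^b\ge c\,T^{3/4}(\log T)^{-1/4}.$$

The proof is in the appendix. For these instances Theorem 7 gives $O(T^{3/4}\sqrt{\log T})$, so the two bounds differ by a logarithmic factor.

### 3.3 Value estimates give global guarantees

When the policy is greedy for an additive value estimate, Lemma 4 applies in each state separately. States can then be reweighted, which allows comparison with every policy. In this subsection there is one block per step, returns are rounded, and ties between actions are broken in a fixed order.

#### 3.3.1 Linear value estimates

Consider an MDP with fixed starts $\sigma_h$ and features $\varphi(s,a)\in\{-M,\dots,M\}^d$. After scaling, this covers all bounded features stored in finite precision. Let $\Sigma_h:=\mathbb E[\varphi\varphi^\top]$, with $s\sim\sigma_h$ and $a$ uniform, be known and invertible. At step $h$, let $\pi_k$ be greedy for

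$$q_k(s,a):=\frac Hk\,\varphi(s,a)^\top\Sigma_h^{-1}\sum_{j\le k:\ h_j=h}g_j\,\varphi(s_j,a_j),$$

with $q_0=0$. Let $\hat q_\pi$ be the least-squares projection of $q_\pi$ onto the features under the same distributions. Fix any policy $\phi$, for instance an optimal one, and put

$$\varepsilon_{\rm app}:=\sup_{h,\pi}\mathbb E_{s\sim d_h^\phi}\max_a|\hat q_\pi(s,a)-q_\pi(s,a)|,\qquad\ell:=\sup_{h,s,a}\varphi(s,a)^\top\Sigma_h^{-1}\varphi(s,a),$$

where $s$ ranges over the states of step $h$.

**Proposition 10.** *Let $K:=Hd\log(2MT+1)+\log(1/\delta)$. With probability at least $1-\delta$,*

$$J(\phi)-\frac1T\sum_{k=1}^TJ(\pi_k)\le2H\varepsilon_{\rm app}+4H\sqrt{\ell K/T}.$$

*Proof.* The policy is a function of a sum of vectors in $\{-M,\dots,M\}^{Hd}$. Take $\Pi_h$ to be the finite set of greedy maps reachable at step $h$ within $T$ iterations. Assumption 1 then holds. Define

$$y_h(\pi):=\mathbb E_{s\sim d_h^\phi}\big[\varphi(s,\phi(s))-\varphi(s,\pi(s))\big],\qquad F\big(\pi,(h,s,a,g)\big):=\frac g{2\ell}\,y_h(\pi)^\top\Sigma_h^{-1}\varphi(s,a).$$

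Since $y_h^\top\Sigma_h^{-1}y_h\le4\ell$, we have $|F|\le1$ and $\mathbb E_\pi F^2\le v:=1/\ell$. Applying Lemma 4 in each state and integrating against $d_h^\phi$ gives $\sum_kF(\pi_k,x_k)\le0$. By (1),

$$2\ell H\,\bar F(\pi)=\sum_h\mathbb E_{s\sim d_h^\phi}\big[\hat q_\pi(s,\phi(s))-\hat q_\pi(s,\pi(s))\big]\ge J(\phi)-J(\pi)-2H\varepsilon_{\rm app}.$$

If $K\le vT$, the last assertion of Proposition 6 gives the result. Otherwise the claimed bound exceeds one. ∎

The approximation error thus enters additively and is measured only along the comparison policy. Guarantees of this form are known for softmax policies (Agarwal et al., 2021).

#### 3.3.2 Tabular estimates in games with imperfect information

Suppose that each step has at most $S$ states and that each class contains all maps. Assume *perfect recall*: a state records the earlier states and actions of the player who observes it.

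We use the following exploring starts for step $h$. Draw one of its states uniformly. Let player $i(h)$ follow a fixed policy that agrees with the actions recorded in that state, while the other players follow $\pi$. The start is whichever hidden state the game reaches at step $h$. This rule satisfies Assumption 1.

**Proposition 11.** *Let all blocks be greedy, and let $K:=HSA\log(9T)+\log(1/\delta)$. With probability at least $1-\delta$, every player $i$ and every policy $\psi$ for all the steps of that player satisfy*

$$\frac1T\sum_{k=1}^T\big[J_i(\psi,\pi_k^{-i})-J_i(\pi_k)\big]\le H\sqrt{8SAK/T}.$$

*In a zero-sum game, the average policies therefore form a Nash equilibrium of the whole game up to an error $\tilde O(H^{3/2}SA/\sqrt T)$.*

*Proof.* Fix $i$ and $\psi$. For a state $s$ of player $i$, let $\beta(s)\ge1/S$ be the probability that the exploring policy agrees with the actions recorded in $s$. Put $\omega(s):=1/\beta(s)$ if $\psi$ agrees with those actions. Put $\omega(s):=0$ otherwise, and also on the states of other players.

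Let $h$ be a step of player $i$. Compare the law of the history up to step $h$ under $(\psi,\pi^{-i})$ with its law under the exploring start. They differ only in the probability of player $i$'s own actions. By perfect recall, the first has density $\omega(s_h)$ with respect to the second. In particular $\mathbb E\,\omega(s_h)=1$. Define

$$F\big(\pi,(h,s,a,g)\big):=\frac{\omega(s)}S\,g\,\big(\mathbf 1\{\psi(s)=a\}-\mathbf 1\{\pi(s)=a\}\big).$$

Since $\omega\le S$, we have $|F|\le1$ and $\mathbb E_\pi F^2\le v:=2/(SA)$. Lemma 4, applied in each state, gives $\sum_kF(\pi_k,x_k)\le0$.

Let $\pi^{(h)}$ be obtained from $\pi$ by letting player $i$ follow $\psi$ up to and including step $h$. By the change of measure above, step $h$ contributes $[J_i(\pi^{(h)})-J_i(\pi^{(h-1)})]/(HSA)$ to $\bar F(\pi)$. This is the counterfactual decomposition of Zinkevich et al. (2007). The sum telescopes to

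$$\bar F(\pi)=\frac{J_i(\psi,\pi^{-i})-J_i(\pi)}{HSA}.$$

The policy is a function of at most $HSA$ sums of rounded returns. There are at most $HA^{HS}\le e^{HSA}$ pairs $(i,\psi)$, and $1+\log(2T+1)\le\log(9T)$. If $K\le vT$, the last assertion of Proposition 6 and a union bound give the result. Otherwise the claimed bound exceeds one. The zero-sum statement follows as in Corollary 8(b). ∎

Up to a logarithm, this is the dependence on $T$ achieved by Monte Carlo counterfactual regret minimisation (Lanctot et al., 2009). Specialised methods depend better on the size of the game (Bai et al., 2022).

Ju et al. (2024) use greedy choices inside sampled counterfactual regret minimisation and report good results in poker. Their argument treats fictitious play as a regret minimiser with rate $T^{-1/2}$. We do not use it, since fictitious play can converge at an arbitrarily slow polynomial rate (Abernethy et al., 2026).

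## 4 Discussion

### 4.1 A block must not generate its own data

In a tabular MDP, state frequencies may depend on the policy in any way, provided they stay bounded below (Oliviers and Vinnicombe, 2026a). This freedom does not survive approximation.

Take one step with states and actions in $\{-1,1\}$, return $\mathbf 1\{a=s\}$, and the class of the two constant policies. Start with probability $3/4$ in the state where the current policy is wrong. Actions are uniform, both states are sampled frequently, and $C=3/2$. Yet the current policy always earns $1/4$, while the two constant policies together earn one. Hence the regret is at least $T/4$.

Using a block in its own roll-outs causes the same failure. Let two steps share one constant action, let the return be $\mathbf 1\{a_1\ne a_2\}$, and randomise only the first step. The current policy earns zero, while the two choices at the first step together earn one. The regret is at least $T/2$. Steps that share parameters must therefore be placed in one block.

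### 4.2 Coverability cannot be dropped

Take two one-step blocks with states $\{0,\dots,T+1\}$, actions $\{0,1\}$, and return equal to the first action played. Use the thresholds $\phi_j(s)=\mathbf 1\{s<j\}$ for $0\le j\le T+1$, with ties broken towards small $j$. Let each block start in the state equal to the other block's threshold.

Assumption 1 holds, and the larger threshold grows by at most one per iteration. Up to time $T$, a block with the smaller threshold earns zero, whereas $\phi_{T+1}$ earns one in both blocks. The two regrets therefore sum to at least $T$, although $\log|\Pi|=O(\log T)$.

### 4.3 Scope of the guarantees

Our results concern averages of policies. This is unavoidable in games whose equilibria require randomisation. They also use a finite horizon and equal weights for past returns. They thus complement the theorem of Oliviers and Vinnicombe (2026a), which allows states to be revisited and treats more general learning rates.

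The choice of blocks involves a trade-off. With one block per step, Theorem 7 is polynomial in $H$, $A$ and $C$, but it compares only with changes to a single step. With one block per player it compares with whole policies, but $N$ is exponential in the horizon. Propositions 10 and 11 avoid this trade-off by using the additive structure of the estimate.

## 5 Conclusion

We showed that Monte Carlo optimistic policy iteration does not need policy improvement in order to learn. With uniform actions, a block plays no part in producing its own samples, and an order-blind fit cannot exploit the latest of them. These two facts give sublinear regret for every finite policy class, at a rate governed by coverability rather than by the number of states.

Three questions remain open:

1. Is the exponent $3/4$ still optimal when every block is greedy? The example in Proposition 9 uses two order-blind blocks that are not.
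2. Does an analogue of Proposition 5 hold for fits that depend weakly on the order of the data, such as stochastic gradient descent?
3. Under which conditions on a general class does a polynomial bound against whole policies hold?

## Appendix

**Proof of Proposition 9.** There is a constant $c_0\in(0,1]$ such that $\mathbb E|W_m|\ge c_0\sqrt m$ for every martingale with $W_0=0$, increments bounded by $2$, and conditional variances at least $1/8$. Indeed, $\mathbb EW_m^2\ge m/8$, Azuma's inequality gives $\mathbb EW_m^4=O(m^2)$, and Hölder's inequality gives $\mathbb E|W_m|\ge(\mathbb EW_m^2)^{3/2}/(\mathbb EW_m^4)^{1/2}$. Put

$$\Delta:=\big\lceil3\sqrt{T\log T}\big\rceil,\qquad m:=22\Delta,\qquad\eta:=c_0/\sqrt m .$$

*The instance.* There are three one-step blocks with actions $\pm1$. The hidden start state records which block is being evaluated and the policies of the other two. The return may therefore depend on those policies.

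- Block 1 is greedy. It has one state and two policies $e\in\{\pm1\}$, with ties broken towards $+1$. Its return is one with probability $(1-\eta\zeta a)/2$ and zero otherwise, where $\zeta$ is the policy of block 3.
- Block 2 is a clock. It has policies labelled $0,\dots,T$, a fixed state distribution and return zero. After $n\le T$ of its own samples it selects $j=\lfloor n/m\rfloor$.
- Block 3 sees a uniform state $s\in\{\pm1\}^{\{0,\dots,T\}}$ and has return $\mathbf 1\{a=e\,s_j\}$. Let $Y(l)$ be the sum of $g\,a\,s_l$ over its samples. After $n\le T$ of its own samples it selects the constant policy $\zeta=\operatorname{sign}Y(\lfloor n/m\rfloor)$, with $\operatorname{sign}0=1$.

Assumption 1 holds. The laws of the observed states and actions are fixed and returns are binary, so $C\le2$.

Up to an additive error of $2$, the regret of block 1 equals

$$R:=\frac\eta2\Big(\sum_{k<T}\zeta_ke_k+\Big|\sum_{k<T}\zeta_k\Big|\Big).\tag{8}$$

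Let $X_k$ be the sum of $g\,a$ over the samples of block 1 up to time $k$. Then $e_k=1$ exactly when $X_k\ge0$. Given the past, $X_{k+1}-X_k$ equals $\pm1$ with probabilities $(1\mp\eta\zeta_k)/12$ and is zero otherwise. Its mean is $-\eta\zeta_k/6$ and its variance is at least $1/8$. The variable $U_k:=|X_k+\tfrac12|$ satisfies

$$U_{k+1}-U_k=e_k(X_{k+1}-X_k)+\mathbf 1\{e_{k+1}\ne e_k\}.\tag{9}$$

Let $V$ count the switches of $e_k$ up to time $T$. Summing (9) and using $\mathbb E|X_T|\le\frac\eta6\mathbb E|\sum_{k<T}\zeta_k|+\sqrt T$ gives

$$\mathbb EV\le\mathbb ER/3+\sqrt T.\tag{10}$$

Let $n_*:=\lfloor T/(3m)\rfloor-1$, and consider the epochs $[3jm,3(j+1)m)$ for $0\le j<n_*$. Call an epoch *quiet* if $e_k$ is constant on it. Let $Q$ be the expected number of epochs that are not quiet.

*Case 1: $Q\ge n_*/6$.* In an epoch that is not quiet, let $t$ be the first time at which $e_t$ differs from its value at the start of the epoch. This is a stopping time, and $U_t=1/2$. Over the next $m$ steps the total drift of $X$ is at most $\eta m/6$ in absolute value. Conditionally on the past, therefore,

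$$\mathbb EU_{t+m}\ge c_0\sqrt m-\eta m/6-\tfrac12 .$$

By (9), these $m$ steps contain on average at least $\frac23c_0\sqrt m-1$ switches. Each step lies in at most two such windows. Hence $\mathbb EV\ge\frac{n_*}{12}\big(\frac23c_0\sqrt m-1\big)$, and (10) gives $\mathbb ER=\Omega(T/\sqrt m)$.

*Case 2: $Q<n_*/6$.* The conditional mean of the increment $Y_{t+1}(l)-Y_t(l)$ is $\frac16e_t\mathbf 1\{j_t=l\}$. By Azuma's inequality and a union bound, the following hold for all $k,l\le T$ with probability at least $1-1/T$. The sample counts of blocks 2 and 3 are within $\Delta$ of $k/3$, and

$$\Big|Y_k(l)-\frac16\sum_{t<k}e_t\mathbf 1\{j_t=l\}\Big|\le\Delta .$$

On this event, both blocks use the index $j$ throughout $[3jm+3\Delta,\,3(j+1)m-3\Delta)$, and neither uses it before time $3jm-3\Delta$. Suppose that epoch $j$ is quiet with sign $e$. For $3jm+12\Delta<k<3(j+1)m-3\Delta$,

$$e\,Y_k(j)\ge\tfrac16(k-3jm-6\Delta)-\Delta>0,$$

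so $\zeta_k=e_k$. At most $16\Delta$ times of the epoch lie outside this range.

A quiet epoch thus contributes at least $3m-32\Delta\ge3m/2$ to $\sum_k\zeta_ke_k$. Any other epoch contributes at least $-3m$, and fewer than $6m$ times lie outside the epochs. For large $T$,

$$\mathbb E\sum_{k<T}\zeta_ke_k\ge\tfrac32mn_*-\tfrac92mQ-6m-2\ge T/5 .$$

By (8), $\mathbb ER\ge\eta T/10=\Omega(T/\sqrt m)$.

In both cases the expected regret is at least of order $T/\sqrt m$, that is, of order $T^{3/4}(\log T)^{-1/4}$. ∎
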